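# Scheduling policy design for overlapping share guarantees under adversarial run-times

Claude

*Autonomous unpublished manuscript*

**Abstract:** A non-preemptive scheduler can keep each of $n$ always-ready threads within about one maximum run-time $\beta$ of its share of a resource, yet leave a group of threads off by order $\beta n$. This paper asks how closely shares can be enforced when deviation is measured in an arbitrary norm $N$ and an adaptive adversary picks each run-time after the dispatch. For every fixed target, we prove that some stationary policy keeps the deviation $O(\beta\Lambda(N)\log n)$ forever, where $\Lambda(N)$ is a Gaussian factorisation constant. For the worst target this is optimal up to a polylogarithmic factor, even against schedules whose run-times are all equal to $\beta$. For $m$ overlapping groups with incidence matrix $A$, we also give an efficient greedy policy with lag $O(\kappa\beta\gamma_2(A)\log(m/u_{\min}))$. Here $u_{\min}$ is the least nominal share, and the adversary may announce a new target before every dispatch, provided that it distorts the ratio of any two shares by at most $\kappa$.

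**Keywords:** autonomic systems; proportional-share scheduling; lag; discrepancy; verification.

## 1 Introduction

The threads of an autonomic system seldom belong to just one activity. A thread may serve a particular user, form part of a particular mission and run at a particular level of trust. Each classification carries its own claim on the processor. A designer would like to guarantee all of these claims at every moment, even if some threads choose their run-times maliciously.

Glaubius et al. (2009) proposed a model in which such guarantees can be studied. A scheduler repeatedly dispatches one thread, which holds the resource for an uncertain but bounded time. The state records the cumulative service of each thread, and should stay near a target ray. Their termination and verification arguments depend on the reachable states lying in a *tube* around this ray. They give a sufficient condition for a tube to exist in the 1-norm, but leave aside how thin it can be.

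The radius of the tube is the guarantee that the system offers, and the norm specifies which claims are protected. We study the least radius that can be enforced in each norm.

### 1.1 Limitations of existing approaches

Per-thread fairness does not control groups. Under round robin with equal shares and run-times $\beta$, the first half of the threads collectively runs $\beta n/4$ ahead of its share. Hierarchical schedulers control groups only if they are nested in a single tree.

Discrepancy theory supplies balanced orderings for overlapping groups, but it assumes that the amounts being ordered are known. Here they are revealed only after each decision, by an adversary who sees the whole state. This changes the problem. In Section 6 we exhibit a system whose optimal lag is at most $\beta$ with fixed run-times, and of order at least $\beta\sqrt n$ if a job may finish halfway through.

### 1.2 Solution approach

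Section 3 defines the model and the constants $\Lambda(N)$ and $\gamma_2(A)$. All results concern one resource, always-ready threads and run-times bounded by $\beta$.

Section 4 proves the main result, Theorem 1. For every norm and every fixed target, some stationary policy has radius $O(\beta\Lambda(N)\log n)$ against all run-times. The bound depends on neither the time horizon nor the target. The proof establishes existence and makes no claim of efficiency.

Section 5 gives an explicit policy for group guarantees (Theorem 2). It acts greedily on a designed convex penalty and needs $O(mn^2)$ operations per decision. Its bound grows logarithmically with $1/u_{\min}$, and it tolerates bounded adversarial changes of target.

Section 6 proves a lower bound that holds even with fixed run-times (Theorem 3). For every norm, the radius at the worst target is therefore $\beta\Lambda(N)$ up to a polylogarithmic factor, whether run-times are fixed or adversarial.

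## 2 Related work

### 2.1 Scheduling techniques

Tijdeman (1980) determined the optimal per-thread lag for unit jobs. Stoica et al. (1996) obtained per-thread lag of about one quantum in an operating system scheduler. Bennett and Zhang (1997) composed fair schedulers along a tree, with bounds that accumulate along the path to the root. These results do not cover overlapping groups.

### 2.2 Vector balancing

With fixed run-times, our problem is an instance of the Steinitz rearrangement problem. Grinberg and Sevastyanov (1980) gave a bound linear in the dimension for every norm. Banaszczyk (2012) gave a Gaussian bound that grows with the length of the sequence. A recent preprint obtains the optimal length-independent order for the Euclidean norm (OpenAI, 2026), and Guo et al. (2026) prove the Komlós bound for final sums. In all of these results the vectors are known in advance.

Online results of Alweiss et al. (2021), Bansal et al. (2021) and Kulkarni et al. (2024) assume random or oblivious inputs, and their bounds grow with the horizon. If an adaptive adversary chooses the vectors from a finite set, no signing strategy improves on the worst signed sum by more than a constant factor (Bárány, 1979). Greedy rules still admit bounded invariant regions (Adler et al., 2005; Czerwiński et al., 2026). Our game divides control differently: the scheduler chooses the direction and the adversary chooses the length. We know of no earlier near-optimal bound for this game in general norms.

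We use several earlier ideas. The backward construction in Lemma 2 is due to Banaszczyk (1998, 2012), and its rearrangement step is due to Chobanyan (1994). The slicing in Lemma 1(c) follows Banaszczyk and Szarek (1997). Section 5 uses the linear restoring drift of Alweiss et al. (2021). It also follows Bansal et al. (2021) in placing the input vectors and their spectral projections in an exponential potential. The lower bound adapts the covering argument of Lovász et al. (1986).

## 3 Scheduling model

### 3.1 System model

There are $n\ge2$ threads. Dispatching thread $a$ changes the utilisation state from $x$ to $x+\theta\Delta_a$, where $\Delta_a$ is the $a$th unit vector. An opponent chooses the run-time $\theta\in\{1,\dots,\beta\}$ after seeing the dispatch and the entire history. Upper bounds in this model therefore hold for all run-time distributions on this range.

A *target* $u$ has positive entries that sum to one. The *lag* of state $x$ is
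$$z=x-\|x\|_1u,$$
which lies in the hyperplane $\mathcal Z=\{z:\mathbf 1^{\mathsf T}z=0\}$. For rational $u$, two states have the same lag exactly when they have the same wrapped state in the sense of Glaubius et al. (2009).

A *penalty* is a seminorm $N$ on $\mathbb R^n$ whose restriction to $\mathcal Z$ is a norm. Two kinds are of particular interest.

1. A penalty is *centred* if $N(\mathbf 1)=0$. Every norm on $\mathcal Z$ has a unique centred extension.
2. A *group penalty* is $N_A(z)=\|Az\|_\infty$, where $A\in\{0,1\}^{m\times n}$ is the incidence matrix of a family of groups that includes all single threads.

The *radius* of a policy is the supremum of $N(z)$ over the states reachable from $x=0$. By convexity, it also bounds the penalty while a job is running. Let $\rho(N,u)$ be the infimum of the radii of all policies, and let $\rho(N)=\sup_u\rho(N,u)$. Define $\rho_{\rm fix}(N,u)$ and $\rho_{\rm fix}(N)$ in the same way, with every run-time equal to $\beta$.

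### 3.2 Factorisation constants

Call a positive definite matrix $Q$ *admissible* if its diagonal entries are at most one. Let $G_Q$ be a centred Gaussian vector with covariance $Q^{-1}$, and put
$$\Lambda(N)=\inf_{Q\text{ admissible}}\mathbb E\,N(G_Q),\qquad \nu(N)=\max_aN(\Delta_a).$$
By Jensen's inequality, the expected seminorm of a centred Gaussian vector is monotone in its covariance. An admissible $Q$ satisfies $Q^{-1}\succeq\Delta_a\Delta_a^{\mathsf T}$, so
$$\nu(N)\le\sqrt{\pi/2}\,\Lambda(N).\tag{1}$$

For a matrix $A$, the constant $\gamma_2(A)$ is the least $g$ such that $A=UV$, where the rows of $U$ have Euclidean length at most $g$ and the columns of $V$ have length at most one. Taking $Q=(1-\varepsilon)V^{\mathsf T}V+\varepsilon I$ and letting $\varepsilon\to0$ gives
$$\Lambda(N_A)\le\gamma_2(A)\sqrt{2\ln(2m)}.\tag{2}$$

## 4 Thin tubes in every norm

The scheduler cannot choose how much service a thread receives. It can, however, confine that amount to any interval of length $\beta$, by repeating the dispatch until the interval is reached. We first show that this much control suffices to balance a finite sequence of decisions.

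A second difficulty is that shares may differ by arbitrarily large factors. Treating each scale separately would add up as many as $n$ errors. Instead, the frequently run threads will compensate for the rarely run ones, by following a slowly moving slice of the desired tube.

### 4.1 Large bodies

Fix an admissible $Q$ on $\mathbb R^S$, where $S$ is a non-empty set of threads, and write $G=G_Q$. Let $B$ be the unit ball of the 1-norm and let $E=\{p:p^{\mathsf T}Qp\le1\}$. Admissibility gives $B\subseteq E$.

A *body* is a non-empty compact convex set. A body $K$ is *$\sigma$-large* if $\Pr(c+\sigma G\in K)\ge1/2$ for some $c$. Let $\Psi$ be the inverse of the standard normal distribution function. We use three published facts about bodies.

**(G1)** The function $s\mapsto\Psi(\Pr(G\in(1-s)K+sK'))$ is concave on $[0,1]$ (Ehrhard, 1983). In particular, a Minkowski average of $\sigma$-large bodies is $\sigma$-large.

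**(G2)** If $\Pr(G\in K)\ge1/2$, then $\Pr(G\in K+\delta E)\ge1-e^{-\delta^2/2}$ (Borell, 1975).

**(G3)** If $\Pr(G\in K)\ge1/2$ and $w\in E/5$, then
$$K*w=\big((K-w)\cap(K+w)\big)+[-2,2]w$$
satisfies $\Pr(G\in K*w)\ge\Pr(G\in K)$ (Banaszczyk, 1998).

**Lemma 1:** *Let $K$ be $\sigma$-large.*

*(a) If $0<2\delta<\sigma$, there is a $(\sigma-2\delta)$-large body $K'$ with $K'+\delta E\subseteq K$. In particular, $K$ is large at every smaller scale.*

*(b) If $0<\varepsilon<1$ and $\sigma\ge128(1+\sqrt{8\ln(2/\varepsilon)})$, then $K\supseteq c+128D$ for some point $c$ and some body $D=-D$ with $\Pr(G\in D)\ge1-\varepsilon$.*

*(c) Partition $S$ into non-empty sets $S_1,S_2$. Let $Q_1$ be the inverse covariance of $G_{S_1}$, and let $Q_2$ be the principal submatrix of $Q$ on $S_2$. Both are admissible. There is a body $L\subseteq\mathbb R^{S_1}$, $\sigma$-large for $Q_1$, such that for every $y\in L$ the slice $K[y]=\{y':(y,y')\in K\}$ is $\sigma$-large for $Q_2$.*

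*Proof:* Choose $Y=c_0+\sigma G$ with $\Pr(Y\in K)\ge1/2$.

(a) Use coordinates in which $Q=I$, and let $b=\mathbb E[Y\mid Y\in K]$. For a unit vector $\xi$, let $h=\max_{p\in K}\langle\xi,p\rangle$. Conditioned on $Y\in K$, the variable $h-\langle\xi,Y\rangle$ is non-negative and has density at most $2/(\sigma\sqrt{2\pi})<1/\sigma$. Its mean is therefore at least $\sigma/2$. This holds for every $\xi$, so $b+(\sigma/2)E\subseteq K$. Take $K'=(1-s)K+sb$ with $s=2\delta/\sigma$.

(b) Apply (a) to $K/128$ with $\delta=(\sigma/128-1)/2\ge\sqrt{2\ln(2/\varepsilon)}$. The resulting body is 1-large, so (G2) gives a point $c'$ with $\Pr(c'+G\in K/128)\ge1-\varepsilon/2$. Take $c=128c'$ and $D=(K/128-c')\cap(c'-K/128)$.

(c) The matrix $Q_1$ is a Schur complement of $Q$, so its diagonal entries are at most those of $Q$. Given $Y_{S_1}=y$, the vector $Y_{S_2}$ is an affine function of $y$ plus $\sigma G_{Q_2}$. By (G1),
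$$h(y)=\Psi\big(\Pr(Y\in K\mid Y_{S_1}=y)\big)$$
is concave. Since $K$ is compact, $h$ is upper semicontinuous, never equals $+\infty$, and equals $-\infty$ outside the projection of $K$. The sets $L_t=\{h\ge t\}$ are therefore compact and convex.

Put $g(t)=\Pr(Y_{S_1}\in L_t)<1$. Since $(L_t+L_{-t})/2\subseteq L_0$, (G1) gives
$$\Psi(g(t))+\Psi(g(-t))\le2\Psi(g(0)).$$
Suppose that $g(0)<1/2$. Then $g(t)+g(-t)<1$ for every $t$. For an independent standard normal variable $Z$, this implies
$$\Pr(Y\in K)=\Pr\big(Z\le h(Y_{S_1})\big)=\mathbb E\,g(Z)<1/2,$$
a contradiction. Hence $L=L_0$ has the required properties. ∎

Fact (G3) is normally used to choose a sign for $w$. The body $K*w$ actually supplies a whole interval of safe coefficients, which lets us leave the final choice to the opponent.

**Lemma 2:** *Let $w_1,\dots,w_T\in E/5$, and let $D=-D$ be a body with $\Pr(G\in D)\ge1-1/(4T)$.*

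*(a) Suppose that in round $j$ the scheduler names an interval $I_j\subseteq[-3,3]$ of length two, after which the opponent picks $r_j\in I_j$. The scheduler can keep every partial sum of $\sum_jr_jw_j$ in $D$.*

*(b) If $\sum_jw_j=0$, the vectors can be ordered so that all their partial sums lie in $D$.*

*Proof:* (a) Put $D_T=D$ and $D_{j-1}=D\cap(D_j*w_j)$. By (G3) and backward induction, $\Pr(G\notin D_j)\le(T-j+1)/(4T)\le1/2$. These bodies are symmetric, so $0\in D_0$. If the current sum $p$ lies in $D_{j-1}$, there is an $s\in[-2,2]$ for which both points $p+(s\pm1)w_j$ lie in $D_j$. Name $I_j=[s-1,s+1]$. By convexity, the next sum lies in $D_j$.

(b) Use the norm with unit ball $D$. Choose an order that minimises the largest norm $r$ of a partial sum. Every interval in (a) contains $1$ or $-1$, so there are signs for which all signed partial sums in this order have norm at most one. In any prefix, the vectors of either sign then have a sum of norm at most $(r+1)/2$.

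Now list the positively signed vectors in order, followed by the others in reverse order. Since the total is zero, every new partial sum has norm at most $(r+1)/2$. Minimality gives $r\le1$. ∎

### 4.2 Levels and the tracking game

From here until Theorem 1, we measure service in units of $\beta$. The scheduler keeps a virtual clock $t$, chooses an initial offset $p(0)$, and follows the *position*
$$p(t)=p(0)+(\text{service so far})-tu.$$
At chosen instants it holds the clock still and runs a *batch*: it picks a thread and a number $\ell>0$, and dispatches that thread until it has received at least $\ell$ further service. The amount delivered lies in $[\ell,\ell+1]$. Advancing the clock takes no real time, so the resource never idles.

Let $\bar n$ be the power of two in $[4n,8n)$. For a number $M\ge2$, define
$$\sigma_0=128\big(1+\sqrt{8\ln(8nM)}\big),\quad \sigma_1=\sigma_0+28\lceil\log_2n\rceil,\quad R=\lceil16n\sigma_1\rceil,\quad P=4nR.$$
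Fix $M$ to be the least power of two with $M\ge16P\bar n$. The right side is $O(n^3(\log n+\sqrt{\log M}))$, so $M=n^{O(1)}$ and $\sigma_1=O(\log n)$.

*Level* $k\ge0$ consists of the threads with $M^{-k-1}<u_a\le M^{-k}$. Levels with larger $k$ are *slower*. Each level has a tick, a frame length and an epoch length,
$$h_k=M^k/\bar n,\qquad F_k=4M^{k+1},\qquad H_k=PF_k.$$
The choice of $M$ ensures that
$$2H_k<h_{k+2}.\tag{3}$$

We impose the following *batch rule*. Level $k$ may run batches only at odd multiples of $h_k$, at most one at each such instant, and each batch must deliver at most 12. The ticks are distinct powers of two. Hence different levels never collide, and any two batches from levels $k$ and slower are at least $h_k$ apart.

A *block* is a union of one or more non-empty levels of equal parity. Its epoch length $H$ is that of its slowest level. A block $S$ *tracks at scale $\sigma$* if, for every admissible $Q$ on $\mathbb R^S$, the scheduler can win the following game while obeying the batch rule.

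1. The opponent announces a $\sigma$-large body $K_0\subseteq[-R,R]^S$. The scheduler chooses $p_S(0)$.
2. At each clock time $jH$, $j\ge0$, the opponent announces another such body $K_{j+1}$. It also chooses all run-times.
3. At all times, including during batches, the scheduler must keep $p_S(t)\in K(t)$, where
$$K((j+s)H)=(1-s)K_j+sK_{j+1},\qquad 0\le s\le1.$$

We interpolate other sequences of bodies or points in the same way. The cube has 1-norm diameter at most $2nR$, so any sequence of bodies in it satisfies
$$K(t')\subseteq K(t)+\frac{2nR\,|t-t'|}{H}\,B.\tag{4}$$

### 4.3 Tracking with one level

Within one level, a frame contains only polynomially many batches, so Lemma 2 applies to it. The error left by each frame is repaid during the next.

**Lemma 3:** *Every non-empty level $S$ tracks at scale $\sigma_0$.*

*Proof:* Let the level be $k$, write $F=F_k$, and restrict all vectors to $S$. Give thread $a$ a total of $m_a=\lfloor Fu_a/4\rfloor$ slots per frame. Then
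$$1\le m_a\le M,\qquad 4m_a\le Fu_a\le8m_a,\qquad T:=\sum_am_a\le nM.$$

Apply Lemma 1(b) with $\varepsilon=1/(4nM)$ to obtain $c_j+128D_j\subseteq K_j$. By symmetry of $D_j$, both $c_j$ and $128D_j$ lie in the cube. The interpolations satisfy $c(t)+128D(t)\subseteq K(t)$, and (G1) gives $\Pr(G\in D(t))\ge1-1/(4T)$. Also $B\subseteq E\subseteq D(t)$, because a symmetric body that misses a point of $E$ lies in a slab of Gaussian measure less than $3/4$.

Choose $p(0)=c_0$. Consider a frame starting at $t_0$, and let $t_-$ be the start of the preceding frame. We maintain
$$p(t_0)=c(t_0)+e,\qquad |e_a|\le\tfrac32m_a,\qquad e\in\tfrac52D(t_-).\tag{5}$$
For the first frame, take $e=0$ and $t_-=0$.

*Planning the frame.* The service needed to finish at the next centre is
$$y=Fu+c(t_0+F)-c(t_0)-e.$$
This is known at time $t_0$, since the frame lies in one epoch. Each coordinate of $c$ changes by at most $2R/P\le1/2$ during the frame. The nominal slot sizes $b_a=y_a/m_a$ therefore lie in $[2,10]$.

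To each slot of thread $a$ attach the vector $b_a(\Delta_a-y/\|y\|_1)/100$. These vectors lie in $B/5$ and sum to zero. Order the slots by Lemma 2(b), using the body $D(t_0)$, and let $a_j$ own the $j$th slot.

Divide the frame into consecutive clock intervals with lengths proportional to $b_{a_1},\dots,b_{a_T}$. Each length is at least $F/(5T)>2h_k$. Each interval therefore has an odd multiple of $h_k$ in its interior, and we run its batch at one such instant.

*Running the frame.* Play the strategy of Lemma 2(a), with $w_j=\Delta_{a_j}/5$ and body $D(t_0)$. When it names $[s-1,s+1]$, run thread $a_j$ with $\ell=b_{a_j}+(s-1)/2\ge1/2$. The batch delivers $b_{a_j}+r_j/2\le11.5$ for some $r_j$ in the named interval, so the batch rule holds.

All partial sums of the excess $\sum_j(r_j/2)\Delta_{a_j}$ lie in $\frac52D(t_0)$. At the end of the frame, the position is $c(t_0+F)$ plus the total excess. Since $|r_j|\le3$, this restores (5).

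*Bounding the position.* Let $t=t_0+sF$, and let $q$ be the service delivered so far in the frame. Then
$$p(t)=c(t)+(1-s)e+(q-sy).$$
At the endpoints of the slot intervals, $q-sy\in100D(t_0)+\frac52D(t_0)$. Within an interval, this vector moves by at most $11.5+10$ in the 1-norm. Hence
$$p(t)\in c(t)+2.5\,D(t_-)+102.5\,D(t_0)+22B.$$
Apply (4) to the bodies $128D_j$, using $t-t_-\le2F$ and $P=4nR$. We obtain
$$p(t)\in c(t)+105D(t)+23B\subseteq c(t)+128D(t)\subseteq K(t).\qquad∎$$

### 4.4 Combining levels

The next lemma removes the dependence on the target. Joining two blocks increases the scale by an additive constant, however many levels they contain.

**Lemma 4:** *Let $S_1,S_2$ be blocks of equal parity, with every level of $S_1$ slower than every level of $S_2$. If both track at scale $\sigma$, their union tracks at scale $\sigma+28$.*

*Proof:* When $K_j$ is announced, use Lemma 1(a) to choose a $\sigma$-large body $K_j'$ with $K_j'+14B\subseteq K_j$. Apply Lemma 1(c) to $K_j'$ to obtain $L_j$. This body lies in the cube, since it lies in the projection of $K'_j$.

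The union has the same epoch length as $S_1$. Run the strategy for $S_1$ on the bodies $L_j$, with matrix $Q_1$. It keeps $p_{S_1}(t)\in L(t)$. For any $y\in L(t)$, the slice $K'(t)[y]$ contains a Minkowski average of two $\sigma$-large slices. By (G1), it is $\sigma$-large for $Q_2$.

Let $k$ be the slowest level of $S_2$, and put $t_i=iH_k$ for $i\ge0$ and $t_{-1}=0$. Let $y_i=p_{S_1}(t_i)$, read before any batch at that instant. Run the strategy for $S_2$, with matrix $Q_2$, on the bodies
$$J_{i+1}=K'(t_i)[y_i],\qquad i\ge-1.$$
Each of these is known when the strategy needs it.

At time $t=t_i+sH_k$, with $i\ge0$ and $0\le s\le1$, this strategy ensures that
$$\big((1-s)y_{i-1}+sy_i,\ p_{S_2}(t)\big)\in(1-s)K'(t_{i-1})+sK'(t_i)\subseteq K'(t)+B.$$
The inclusion follows from (4), because the epoch length of $S_1$ is at least $M^2H_k$.

By (3), the interval $[t_{i-1},t]$ is shorter than $h_{k+2}$. During it, $S_1$ runs at most one batch, and the clock moves $p_{S_1}$ by at most $nM^{-k-2}h_{k+2}\le1$ in the 1-norm. So $p_{S_1}(t)$ is within 13 of both $y_{i-1}$ and $y_i$. The position of the union therefore lies in $K'(t)+14B\subseteq K(t)$. ∎

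**Theorem 1:** *For every penalty $N$ and every fixed target $u$, there is a deterministic policy, depending only on the current lag, whose radius against all run-times in $\{1,\dots,\beta\}$ is*
$$O(\beta\,\Lambda(N)\log n).$$
*The implied constant is absolute. If $u$ is rational, the policy reaches only finitely many wrapped states.*

*Proof:* Divide the threads into two blocks according to the parity of their levels, and ignore a block that is empty. Each block has at most $n$ levels. Combine consecutive levels along a balanced binary tree. By Lemmas 3 and 4, each block tracks at scale $\sigma_1$.

Write $\Lambda=\Lambda(N)$, which is positive by (1). Choose an admissible $Q_0$ with $\mathbb E\,N(G_{Q_0})\le2\Lambda$, and put
$$Q=(Q_0+I+\mathbf 1\mathbf 1^{\mathsf T})/3.$$
This matrix is admissible. It satisfies $Q^{-1}\preceq3Q_0^{-1}$, $Q^{-1}\preceq3I$ and $\mathbf 1^{\mathsf T}Q^{-1}\mathbf 1\le3$.

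For either block $S$, use the principal submatrix of $Q$ on $S$. Its Gaussian vector $G$, padded with zeros, has covariance at most $Q^{-1}$. Hence
$$\mathbb E\,N(G)\le4\Lambda,\qquad \mathbb E|\mathbf 1^{\mathsf T}G|\le2,\qquad \mathbb E\|G\|_\infty\le2n.$$
By Markov's inequality, the body
$$K_S=\{p\in\mathbb R^S:\ N(p)\le32\sigma_1\Lambda,\ \ |\mathbf 1^{\mathsf T}p|\le16\sigma_1,\ \ \|p\|_\infty\le16n\sigma_1\}$$
is $\sigma_1$-large. It also lies in the cube. Announce $K_S$ in every epoch, and run both blocks on the same clock.

Return to the original units, and let $w=x/\beta-tu=p(t)-p(0)$. Then $N(w)\le128\sigma_1\Lambda$ and $|\mathbf 1^{\mathsf T}w|\le64\sigma_1$. The true lag is $z=\beta(w-(\mathbf 1^{\mathsf T}w)u)$. Since $N(u)\le\nu(N)$, equation (1) gives $N(z)=O(\beta\sigma_1\Lambda)$ at all times.

It remains to remove the dependence on history. Consider all lags at which this strategy can make a dispatch. For each of them, fix one history that reaches it, and always use the action taken after that history. Every possible run-time leads to another lag in the same set. The resulting stationary policy therefore obeys the same bound. For rational $u$, its lags form a bounded subset of a lattice, so there are finitely many. ∎

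## 5 A greedy policy for overlapping groups

Glaubius et al. (2009) use a one-step greedy rule as a cheap default policy. For group guarantees, such a rule nearly attains the worst-target optimum if it is applied to a suitably designed penalty and the shares are not extremely small.

We also allow the target to change. Fix a nominal target $u$ and a number $\kappa\ge1$. Before each dispatch, the opponent announces a target $u'$ with
$$\max_a\frac{u'_a}{u_a}\le\kappa\min_a\frac{u'_a}{u_a}.\tag{6}$$
If thread $a$ then runs for time $\theta$, the lag changes by $\theta(\Delta_a-u')$. The case $\kappa=1$ is the model of Section 3.

### 5.1 Penalty design

Fix a factorisation $A=UV$ in which the rows of $U$ have length at most $g$ and the columns of $V$ have length at most one. Semidefinite programming finds one with $g\le2\gamma_2(A)$ in polynomial time (Matoušek et al., 2020). Define
$$W=\frac1{\sqrt8}\begin{pmatrix}V\\ I\end{pmatrix},\qquad p=Wz/\beta,\qquad v_a=W(\Delta_a-u),\qquad v'_a=W(\Delta_a-u').$$
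The vectors $v_a$ and $v'_a$ have length at most one, and $\sum_au_av_a=0$. We work in the space $W\mathcal Z$, of dimension $d=n-1$.

On this space, let $\Sigma=\sum_au_av_av_a^{\mathsf T}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and fix corresponding orthonormal eigenvectors. Then
$$\lambda_1\le1,\qquad\lambda_d\ge u_{\min}/8.\tag{7}$$
To see the second bound, write a unit vector as $\xi=Wz=\sum_az_av_a$, with $z\in\mathcal Z$ and $\|z\|_2^2\le8$. Since $1=\sum_az_a\langle\xi,v_a\rangle$, Cauchy–Schwarz gives $\sum_a\langle\xi,v_a\rangle^2\ge1/8$.

Let $\Xi$ list the vectors $\pm v_a$ and the orthogonal projections onto $W\mathcal Z$ of the vectors $\pm(U_i,0)/g$, where $U_i$ is a row of $U$. There are at most $4m$ of them, each of length at most one, and
$$\|Az\|_\infty\le\sqrt8\,\beta g\max_{\xi\in\Xi}\langle\xi,p\rangle.\tag{8}$$

Errors along eigenvectors with small eigenvalues are slow to correct, so the penalty should weigh them heavily. For $\xi\in\Xi$, let $\xi_k$ be its projection onto eigenvectors $k,\dots,d$. Put $\xi_{d+1}=0$ and $\lambda_{d+1}=0$. Define weights by
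$$\omega_1+\dots+\omega_k=k/\lambda_k,\qquad 1\le k\le d.$$
They satisfy $1\le\omega_k\le d/\lambda_d$. Finally, set
$$\Theta=|\Xi|d^2/\lambda_d,\qquad \eta=\frac1{4\kappa},\qquad \Gamma=8\kappa\ln(2\Theta),$$
$$f_{\xi,k}(p)=\exp\!\Big(\eta\big(\langle\xi_k,p\rangle-\tfrac12\Gamma\|\xi_k\|_2^2\big)\Big),\qquad \Phi(p)=\sum_{\xi\in\Xi}\sum_{k=1}^d\omega_kf_{\xi,k}(p).$$

**Algorithm 1** Greedy scheduling with the penalty $\Phi$

1. Set $p:=0$.
2. Read the current target $u'$.
3. Dispatch a thread $a$ that minimises $\Phi(p+v'_a)$.
4. Observe its run-time $\theta$, set $p:=p+(\theta/\beta)v'_a$, and return to step 2.

In the eigenbasis, the inner products for one $\xi$ are suffix sums. A decision therefore takes $O(mn^2)$ arithmetic operations and exponentials.

### 5.2 Invariance

**Theorem 2:** *For all run-times in $\{1,\dots,\beta\}$ and all targets satisfying (6), Algorithm 1 keeps $\Phi(p)\le2\Theta$ and*
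$$\|Az\|_\infty\le23\,\kappa\beta g\,\ln(64mn^2/u_{\min})$$
*at all times. This remains true if step 3 is solved to additive accuracy $1/(\kappa\Gamma)$.*

*Proof:* Initially $\Phi(0)\le|\Xi|d/\lambda_d\le\Theta$. Suppose that $\Phi(p)\le2\Theta$. Since $\omega_1\ge1$ and $\xi_1=\xi$,
$$\langle\xi,p\rangle\le\Gamma/2+\ln(2\Theta)/\eta=\Gamma\qquad\text{for all }\xi\in\Xi.\tag{9}$$
With (7) and (8), this gives the lag bound. We show that the next step preserves $\Phi\le2\Theta$, by comparing the greedy choice with a random one.

Let $\alpha=\min_au'_a/u_a$, which lies in $[1/\kappa,1]$, and put
$$q_a=u'_a-\alpha u_a\langle v_a,p\rangle/\Gamma.$$
These numbers sum to one, and (9) gives $0\le q_a\le2u'_a$. We have $v'_a=v_a-\sum_bu'_bv_b$. A variance is at most the corresponding second moment, so for every vector $\zeta\in W\mathcal Z$,
$$\sum_aq_av'_a=-\frac{\alpha}{\Gamma}\Sigma p,\qquad \sum_aq_a\langle\zeta,v'_a\rangle^2\le2\sum_au'_a\langle\zeta,v_a\rangle^2\le2\kappa\alpha\langle\zeta,\Sigma\zeta\rangle.$$

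Fix $\xi$, and abbreviate $f_k=f_{\xi,k}(p)$, so that $f_{d+1}=1$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$\sum_aq_af_{\xi,k}(p+v'_a)-f_k\le\frac{\alpha\eta}{\Gamma}f_k\Big(-\langle\Sigma\xi_k,p\rangle+\tfrac12\Gamma\langle\Sigma\xi_k,\xi_k\rangle\Big).\tag{10}$$
Comparing coefficients in the eigenbasis shows that
$$\Sigma\xi_k=\sum_{l=k+1}^{d+1}(\lambda_{l-1}-\lambda_l)(\xi_k-\xi_l).$$
Also $\langle\xi_k,\xi_l\rangle=\|\xi_l\|_2^2$ for $l>k$. The right side of (10) therefore equals
$$\frac\alpha\Gamma\sum_{l=k+1}^{d+1}(\lambda_{l-1}-\lambda_l)\,f_k\ln\frac{f_l}{f_k},$$
which is at most
$$\frac\alpha\Gamma\sum_{l=k+1}^{d+1}(\lambda_{l-1}-\lambda_l)(f_l-f_k).$$

Multiply by $\omega_k$ and sum over $k$. Apart from the factor $\alpha/\Gamma$, the coefficient of $f_1$ is $-\lambda_1\omega_1=-1$. For $2\le l\le d$, the coefficient of $f_l$ is
$$\lambda_{l-1}\sum_{k<l}\omega_k-\lambda_l\sum_{k\le l}\omega_k=-1.$$
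The coefficient of $f_{d+1}=1$ is $d$. Now sum over $\xi$ and use $\omega_k\le d/\lambda_d$:
$$\sum_aq_a\Phi(p+v'_a)\le\Phi(p)+\frac\alpha\Gamma\Big(|\Xi|d-\frac{\lambda_d}{d}\Phi(p)\Big)=(1-\varepsilon)\Phi(p)+\varepsilon\Theta,$$
where $\varepsilon=\alpha\lambda_d/(\Gamma d)\in(0,1)$.

The right side is at most $2\Theta-\varepsilon\Theta$, and $\varepsilon\Theta\ge1/(\kappa\Gamma)$. So the chosen thread satisfies $\Phi(p+v'_a)\le2\Theta$. The actual next point lies on the segment from $p$ to $p+v'_a$. Since $\Phi$ is convex, it satisfies the same bound for every run-time. ∎

For example, take $\kappa=O(1)$, and suppose that $m$ and $1/u_{\min}$ are polynomial in $n$.

| Groups | Bound on $\gamma_2(A)$ | Lag of every group |
|---|---|---|
| Each thread lies in at most $r$ groups | $\sqrt r$ | $O(\beta\sqrt r\log n)$ |
| $r$ unrelated hierarchies, of any depths | $O(\sqrt r\log n)$ | $O(\beta\sqrt r\log^2n)$ |
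| Arbitrary groups | $\sqrt n$ | $O(\beta\sqrt n\log n)$ |

The first and third rows follow by taking one factor to be a multiple of the identity. For the second, each hierarchy consists of intervals in a suitable order of the threads. Intervals have $\gamma_2=O(\log n)$, and $\gamma_2^2$ is subadditive when rows are stacked (Matoušek et al., 2020).

## 6 Discussion

*Optimality:* we compare the upper bounds with the volume parameter
$$\mu(N)=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}\operatorname{vol}\{w\in\mathbb R^S:N(w)\le1\}^{-1/|S|},$$
where an infinite volume contributes zero. If this parameter is large, some fractional allocation is far from every integer allocation. We choose a target that requests it.

**Theorem 3:** *If $N$ is a centred penalty or a group penalty, there is a rational target $u$ with $u_{\min}\ge1/(4n^2)$ and $\rho_{\rm fix}(N,u)\ge\beta\mu(N)/10$.*

*Proof:* Write $\mu=\mu(N)$ and $\nu=\nu(N)$. We need only consider schedules of finite radius. Their lags are bounded, so thread $a$ receives a limiting fraction $u_a$ of the jobs.

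The uniform target forces radius at least $\beta\nu/2$. For a centred penalty, this holds because a job of thread $a$ moves the lag by distance $\beta N(\Delta_a)$. For a group penalty, $\nu=1$ and the first job gives its thread a lag of at least $\beta/2$. This settles the case $\nu\ge\mu/5$.

Suppose that $\nu<\mu/5$, and let $S$ attain the maximum defining $\mu$. The points of $[1,2]^S$ within distance $\mu/2$ of $\mathbb Z^S$ form a closed set of volume at most $2^{-|S|}$. Choose a rational point of the cube outside this set. Give each thread outside $S$ the value $1/(2n)$. Then increase one coordinate in $S$ by less than one, so that the total is an integer $J\le2n$. The resulting vector $w$ satisfies
$$N(w-q)\ge\mu/2-3\nu/2\ge\mu/5\qquad\text{for all }q\in\mathbb Z^S.$$

Take $u=w/J$. The threads outside $S$ have total share less than $1/(2J)$, so some $J$ consecutive jobs all belong to $S$. Over these jobs the lag changes by $\beta(q-w)$ for some $q\in\mathbb Z^S$. One of the two endpoints has penalty at least $\beta\mu/10$. ∎

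Two published comparisons turn this into a characterisation.

Dadush et al. (2018) consider finitely many vectors in a normed space of dimension at most $n$. They show that the Gaussian factorisation constant is within $O(\log^{5/2}n)$ of the hereditary discrepancy, which is within $O(\log n)$ of the volume parameter. Apply this to the projections of the $\Delta_a$ in $(\mathcal Z,N)$, and regularise $Q$ as in (2). For centred $N$, it gives $\Lambda(N)=O(\log^{7/2}n)\,\mu(N)$.

Matoušek et al. (2020) show that $\gamma_2(A)=O(\log n)\max|\det A'|^{1/k}$, where the maximum is over all $k$ and all $k\times k$ submatrices $A'$. On the columns of $A'$, the unit ball of $N_A$ has volume at most $2^k/|\det A'|$. Hence $\gamma_2(A)=O(\log n)\,\mu(N_A)$.

Combining these facts with (2) and Theorems 1 and 3 gives the following result.

**Corollary 1:** *There are absolute constants $c,C>0$ such that every centred penalty satisfies*
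$$\frac{c\,\beta\Lambda(N)}{\log^{7/2}n}\le\rho_{\rm fix}(N)\le\rho(N)\le C\beta\Lambda(N)\log n,$$
*and every group penalty satisfies*
$$\frac{c\,\beta\gamma_2(A)}{\log n}\le\rho_{\rm fix}(N_A)\le\rho(N_A)\le C\beta\gamma_2(A)\sqrt{\log m}\,\log n.$$

*Individual targets:* Corollary 1 compares worst targets, and no such comparison holds target by target. In particular, a schedule for fixed run-times cannot in general be made robust at polylogarithmic cost.

Let $\beta$ be even, let $X$ be a $d\times d$ Hadamard matrix, and give equal shares to $n=2d$ threads $(j,\pm1)$. In addition to the single threads, take the groups $\{(j,X_{ij}):1\le j\le d\}$. The lag of group $i$ is $(X\delta)_i/2$, where $\delta_j=x_{(j,1)}-x_{(j,-1)}$. With fixed run-times, serving the pairs in turn gives radius at most $\beta$.

Now let the first job of each thread $(j,1)$ last $\beta/2$, and let all other jobs last $\beta$. Any policy of finite radius eventually runs every thread. From then on, every $\delta_j$ is an odd multiple of $\beta/2$, and
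$$\tfrac12\|X\delta\|_\infty\ge\tfrac12\|\delta\|_2\ge\beta\sqrt d/4.$$

*Verification:* Glaubius et al. (2009) propose checking a policy by enumerating the wrapped states that it reaches. If the target is rational and all run-times in $\{1,\dots,\beta\}$ are possible, every policy of finite radius reaches at least $\beta^{n-1}$ of them. Indeed, the opponent can force any of the $\beta^n$ residue classes of $x$ modulo $\beta$, by choosing the first run-time of each thread and using $\beta$ thereafter. States with equal lag differ by multiples of one integer vector, so each wrapped state accounts for at most $\beta$ classes.

Theorem 2 avoids this enumeration for group lag bounds. Its invariant, $\Phi(p)\le2\Theta$, is a single convex inequality with $O(mn)$ terms, and a run-time monitor can evaluate it directly.

## 7 Conclusions and future work

For every norm, we have determined the thinnest enforceable tube at the worst target, up to a polylogarithmic factor. One stationary policy attains the upper bound for all time, against all bounded run-times and however unequal the shares are. For overlapping groups, an explicit greedy policy gives a comparable guarantee when the least share is inverse polynomial, and it tolerates bounded adaptive changes of target.

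Three questions remain open here. The first is whether an efficient policy can achieve the target-independent bound of Theorem 1. The second is whether polylogarithmic overhead is possible when targets change without restriction. The third is how well $\rho(N,u)$ can be approximated for a given target.
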